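# Sparsest $(r,r)$-Robust and Byzantine-Resilient Graphs for Large $r$, up to a Logarithmic Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Panagou determined the fewest edges of an undirected $(r,r)$-robust graph on $n=2r-1$ or $2r$ nodes, and left other robustness levels open. We treat networks that are large compared with their robustness. For all sufficiently large $r$ and all $n\ge Cr$, with $C$ an absolute constant, the minimum is $(r-\frac12)n+O(r^2\log(n/r))$. More generally, it is $\frac12(r+s-1)n+O(r^2\log(n/r))$ for $(r,s)$-robustness when $s\le r$ and $s/r$ is sufficiently close to $1$. The graphs we construct remain $r$-robust after any $s-1$ nodes are deleted. Hence, for fixed large $F$, iterative one-hop consensus tolerates $F$ Byzantine agents with $(F+\frac12)n+O_F(\log n)$ links, within a logarithmic term of the connectivity bound for unrestricted algorithms. The constants are very large. We also prove a conjecture of Vaidya, Tseng and Liang on the sparsest Byzantine-resilient network with $3F+1$ nodes.

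**Index Terms:** Resilient consensus, network robustness, extremal graph theory

## I. Introduction

In the Weighted Mean Subsequence Reduced (W-MSR) algorithm, each agent discards the most extreme values it receives and averages the rest. Whether this produces consensus depends on the communication graph. Against $F$ malicious agents, the exact condition is $(F+1,F+1)$-robustness [2]. Against $F$ Byzantine agents, the graph must remain $(F+1)$-robust after at most $F$ nodes are removed [2], [3]. Links consume energy and bandwidth, which raises the question: *How few links allow $n$ agents to tolerate $F$ adversaries?*

Lee and Panagou [1] found the fewest edges needed for $r$- and $(r,r)$-robustness when $r=\lceil n/2\rceil$, and proposed arbitrary robustness levels as future work. The case $(2,2)$ was studied in [5]. For general $n$, the minimum degree bound of [2] shows that an $(r,r)$-robust graph has at least $(r-1)n$ edges. Preferential attachment [2] and circulant graphs [4] use about twice as many. Edge counts for the weaker property of having no cut of bounded degree are studied in [10].

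There are obstacles to closing this gap. The usual spectral criterion for $r$-robustness requires algebraic connectivity above $2(r-1)$ [6]. By the Alon–Boppana bound, a large regular graph meets it only if its degree is $2r+\Omega(\sqrt r)$.

Below degree $2r$, robustness must depend on very few nodes. Every large graph of bounded degree has a bisection in which almost all nodes keep at least half of their neighbors on their own side [7]. Stiebitz's theorem [8] rules out $r$-robustness when all degrees are at most $2r-3$. For $(2r-1)$-regular graphs, $r$-robustness means having no internal partition, and DeVos asked whether only finitely many such graphs exist for each $r$ (see [9]). We show that, for large $r$, logarithmically many nodes of larger degree overcome these obstacles.

#### Contributions

Below, $c>0$ and $C$ are absolute constants.

1. For $r\ge C$ and $n\ge 3r$, every $(r,r)$-robust graph has at least $(r-\frac12)n$ edges (Theorem 1).
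2. For $r\ge C$, $(1-c)r\le s\le r$ and $n\ge Cr$, we construct $(r,s)$-robust graphs in which all but $O(r\log(n/r))$ nodes have degree exactly $r+s-1$ (Theorem 2). In this range, the minimum edge count is therefore determined up to $O(r^2\log(n/r))$, against both malicious and Byzantine agents (Corollaries 1 and 2).
3. For every $F\ge1$, the core network of [3] is a sparsest Byzantine-resilient network on $3F+1$ nodes, as conjectured there (Proposition 2).

Section II states the problem, and Section III proves the lower bound. Section IV builds a weighted template, which Section V turns into a graph. Section VI compares the result with other constructions, and Section VII concludes.

## II. Background and Problem Statement

### A. Notation

Graphs $\mathcal G=(\mathcal V,\mathcal E)$ are simple and undirected, and $n=|\mathcal V|$. The closed neighborhood of $v$ is $\mathcal N[v]$, and a *non-neighbor* of $v$ is a node outside $\mathcal N[v]$. A *common neighbor* of a set is a node outside the set that is adjacent to all of its members. We write $\mathbf 1_S$ for the indicator vector of $S$ and $\|\cdot\|$ for the spectral norm.

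### B. Robustness

For $S\subseteq\mathcal V$, let $X_S$ be the set of nodes of $S$ with at least $r$ neighbors outside $S$.

**Definition 1 ($(r,s)$-robust [2]).** A graph is $(r,s)$-*robust* if all nonempty disjoint $S_1,S_2\subset\mathcal V$ satisfy $X_{S_1}=S_1$, or $X_{S_2}=S_2$, or $|X_{S_1}|+|X_{S_2}|\ge s$. It is $r$-*robust* if it is $(r,1)$-robust.

**Definition 2 (strictly $(r,s)$-robust, cf. [14]).** A graph $\mathcal G$ is *strictly* $(r,s)$-*robust* if $\mathcal G-Z$ is $r$-robust for every $Z\subset \mathcal V$ with $|Z|\le s-1$.

Strict robustness implies robustness. Indeed, if $S_1,S_2$ violate Definition 1, put $Z=X_{S_1}\cup X_{S_2}$. The nonempty sets $S_1\setminus Z$ and $S_2\setminus Z$ then show that $\mathcal G-Z$ is not $r$-robust.

On $n>3F$ nodes, iterative approximate consensus with $F$ Byzantine agents is possible exactly when the graph is strictly $(F+1,F+1)$-robust [3].

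**Lemma 1 ([2]).** *Let $2\le r\le\lceil n/2\rceil$. An $(r,s)$-robust graph has minimum degree at least $r+s-1$ if $s<r$, and at least $2r-2$ if $s=r$.*

### C. Problem Statement

Following [1], an $(r,s)$-*Minimal Edge Robust Graph* (MERG) is an $(r,s)$-robust graph with the fewest edges for its number of nodes. Denote this edge count by $m(n;r,s)$. Let $m^*(n;r,s)\ge m(n;r,s)$ be the corresponding count for strict robustness.

**Problem 1.** *Determine $m(n;r,s)$ and $m^*(n;r,s)$ when $n$ is large compared with $r$, particularly for $s=r$.*

## III. Bounds on Edge Counts for $(r,r)$-MERGs

For $s<r$, Lemma 1 is the lower bound we need. For $s=r$ it permits nodes of degree $2r-2$, and the graphs of [1] contain many of them. We show that such nodes save no edges in larger graphs.

In this section, $\mathcal G$ is $(r,r)$-robust and $n\ge3r$. Asymptotic notation refers to $r\to\infty$ and is uniform in $\mathcal G$. Define the *excess* of a node by $e(u)=\deg u-(2r-1)\ge-1$. Call $u$ *tight* if $e(u)=-1$ and *heavy* if $e(u)\ge1$. A tight node $v$ is *poor* if

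$$\sum_{u\in\mathcal N[v],\ u\text{ heavy}}\frac{e(u)}{\deg u}<2 .$$

For a poor node $v$, define

$$L_v=\{u\in\mathcal N[v]:|\mathcal N[u]\triangle\mathcal N[v]|\le4r^{1/4}\},\qquad L'_v=\{u\in\mathcal N[v]:|\mathcal N[u]\triangle\mathcal N[v]|\le4r^{3/4}\}.$$

A heavy node *supports* $v$ if it has at least $r/2$ neighbors in $L_v$.

**Lemma 2.** *If $r$ is sufficiently large and $v$ is poor, then $L'_v$ contains $o(r)$ tight nodes, and at least $r/5$ heavy nodes support $v$.*

The proof is in the Appendix. With this lemma, the heavy nodes can pay for all the tight ones.

**Theorem 1.** *For sufficiently large $r$, every $(r,r)$-robust graph with $n\ge3r$ nodes satisfies $|\mathcal E|\ge(r-\frac12)n$.*

*Proof.* We must show that $\sum_u e(u)\ge0$.

First, each node $y$ belongs to $L_v$ for only $o(r)$ poor nodes $v$. To see this, fix one such $v$. Any other, $v'$, lies in $\mathcal N[y]$ and satisfies $|\mathcal N[v']\triangle\mathcal N[v]|\le8r^{1/4}$. So $v'$ is either a tight node of $L'_v$ or one of the at most $4r^{1/4}$ nodes of $\mathcal N[y]\setminus\mathcal N[v]$.

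By double counting, a heavy node $u$ therefore supports at most $\deg u\cdot o(r)/(r/2)\le(\deg u)/20$ poor nodes.

Let each heavy node $u$ send $e(u)/(2\deg u)$ to every neighbor. Let it also send $10e(u)/\deg u\ge5/r$ to every poor node it supports. In total it sends at most $e(u)$. A tight node that is not poor receives at least $1$ from the first rule. A poor node receives at least $1$ from the second rule, by Lemma 2. Hence the total excess of the heavy nodes is at least the number of tight nodes. ∎

Some restriction on $n$ is necessary, because the $(r,r)$-MERGs of [1] with $n=2r$ have only $2r(r-1)+\lceil r/2\rceil$ edges.

## IV. Construction of a Weighted Template

Our graphs consist of classes of nodes joined by expander-like edge sets. This section chooses the proportions of edges between the classes.

**Definition 3 (template).** A *template* consists of a finite set $I$ of *types*, a symmetric nonnegative matrix $W$ indexed by $I$, and a subset of types called *hubs*. For $x\in[-1,1]^I$, write $D_i=\sum_lW_{il}$ and call $\phi_i(x)=\sum_lW_{il}x_l$ the *field* at $i$. The vector $x$ is $\tau$-*stable* if:

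- $x_i=\operatorname{sign}\phi_i(x)$ whenever $|\phi_i(x)|>\tau D_i$;
- every hub $i$ has $x_i\in\{-1,1\}$ and $x_i\phi_i(x)\ge0$.

A stable vector models two sets that violate robustness, with $x_i$ recording how class $i$ is divided between them. Only hubs will need additional edges. Note that $-x$ is stable whenever $x$ is.

**Proposition 1.** *There are absolute constants $0<\tau<10^{-3}$ and $\Lambda\ge1$ such that, for every integer $J\ge1$, some template has the following properties.*

(a) *Its only $\tau$-stable vectors are $\pm\mathbf 1$.*

(b) *Every type satisfies $D_i\ge1$ and $\sum_{l:W_{il}>0}D_l\le\Lambda D_i$.*

(c) *It has $J+1$ hubs, each with $D_i\le\Lambda$.*

(d) $2(3/2)^J\le\sum_iD_i\le\Lambda(3/2)^J$.

Thus the total weight is exponential in the weight of the hubs. To prove the proposition, fix

$$M=8^{20},\qquad\eta=\frac1{200M},\qquad\tau=\frac{\eta}{100}.$$

Types other than hubs come in *pairs* $\pi=(p,q)$, and we use the same letter for a type and its value. Put $\sigma=(p+q)/2$ and $\nu=(p-q)/2$. A pair is *pure* if $|\sigma|=1$, *quiet* if $|\sigma|<2\eta$, and *split* if $\{p,q\}=\{1,-1\}$.

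For $a\ge b\ge0$, an $(a,b)$-*link* between $(p,q)$ and $(p',q')$ adds $(a+b)/2$ to $W_{pp'}$ and $W_{qq'}$, and adds $(a-b)/2$ to $W_{pq'}$ and $W_{qp'}$. All weights are added symmetrically. The link contributes $a\sigma'+b\nu'$ to $\phi_p$ and $a\sigma'-b\nu'$ to $\phi_q$.

### A. Ladders

A *ladder of strength* $a\ge1$ on a pair $\pi^{(0)}$ is built as follows. Let $h$ be the largest integer with $a\eta^{h-1}\ge1$. Create pairs $\pi^{(1)},\dots,\pi^{(h-1)}$ and a hub $z$. For $1\le i<h$, place an $(a\eta^{i-1},a\eta^i/2)$-link between $\pi^{(i-1)}$ and $\pi^{(i)}$. Join $z$ to each type of $\pi^{(h-1)}$ with weight $a\eta^{h-1}$. The new types receive no other weights. Set $\sigma^{(h)}=z$ and $\nu^{(h)}=0$.

**Lemma 3.** *In a $\tau$-stable vector, the following hold for $1\le i\le h$, as do their versions with all signs reversed.*

(i) *If $\sigma^{(i-1)}\ge2\eta$, then $\sigma^{(i)}=1$.*

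(ii) *If $\sigma^{(i-1)}\ge0$ and $\sigma^{(i)}\ge2\eta$, then $\sigma^{(i)}=1$.*

(iii) *If $\pi^{(i-1)}$ is split, then $|\sigma^{(i)}|=1$.*

*Proof.* For $i=h$, all three follow from the rule for hubs. For $i<h$, the two fields of $\pi^{(i)}$, divided by $a\eta^i$, are

$$\eta^{-1}\sigma^{(i-1)}+\sigma^{(i+1)}\pm\tfrac12\big(\nu^{(i-1)}+\eta\,\nu^{(i+1)}\big).\tag{1}$$

On this scale the threshold $\tau D$ is $(1+\eta)/100<0.02$, and the last term of (1) has absolute value at most $0.51$.

In (i), both fields are at least $2-1-0.51$. In (ii), part (i) gives $\sigma^{(i+1)}=1$, so both fields are at least $1-0.51$.

We prove (iii) by descending induction on $i$. The fields are now $\sigma^{(i+1)}\pm\theta$ with $0.49\le\theta\le0.51$. By symmetry, assume $\sigma^{(i+1)}\ge0$. Then one type of $\pi^{(i)}$ equals $1$, so $\sigma^{(i)}\ge0$.

If $\sigma^{(i+1)}<2\eta$, the other type equals $-1$. Then $\pi^{(i)}$ is split, which contradicts the induction hypothesis. Hence $\sigma^{(i+1)}\ge2\eta$, and (ii) gives $\sigma^{(i+1)}=1$. Both fields are then at least $0.49$, so $\sigma^{(i)}=1$. ∎

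By (iii), a single hub of bounded weight forces the ladder to exert a field $\pm a$ on a split pair, however large $a$ is.

### B. Levels

We now arrange pairs in levels of growing weight. If one level is pure, the next can avoid being pure only by being split, and its ladder excludes this. Further links make the signs of all levels agree.

Level $0$ is a single hub, whose value we call $\sigma_0$. For $1\le j\le J$, level $j$ is a pair $\pi_j=(p_j,q_j)$. For $1\le j<J$, the *master* of level $j$ is level

$$\mu(j)=\begin{cases}j+20,&j\le J-20,\\ j+1,&j>J-20.\end{cases}$$

For $1\le j\le J$, define recursively

$$w_j=(3/2)^j,\qquad A_j=\begin{cases}R_{j-1},&j\ge2\text{ and }\mu(j-1)=j,\\0,&\text{otherwise,}\end{cases}\qquad R_j=8w_j+10A_j .$$

For each $1\le j\le J$, add the following weights.

1. Join $p_j$ to level $j-1$ with total weight $w_j$, divided equally among the types of that level.
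2. Put $W_{p_jq_j}=A_j$ and $W_{q_jq_j}=0.9w_j+2A_j$.
3. If $j<J$, place an $(R_j,0)$-link between $\pi_j$ and $\pi_{\mu(j)}$.
4. Attach a ladder of strength $R_j/2$ to $\pi_j$.

*Proof of Proposition 1.* When $A_j=0$, the ratio $R_j/w_j$ equals $8$. There are at most $19$ other levels, and at each of them the ratio grows by a factor of at most $8$. Therefore $R_j\le Mw_j$. For $j>20$ we also have $R_{j-20}=8w_{j-20}\le w_j/100$.

The row sums at level $j\ge1$ lie between $4w_j$ and $2R_j$, and row sums decrease geometrically along each ladder. Every type is joined to a bounded number of types, whose row sums are within a constant factor of its own. The hubs have row sums in $[1,2/\eta]$. This proves (b)–(d).

For (a), take a $\tau$-stable vector. Fix $j\ge1$ and drop the index $j$. Write $a=R/2=4w+5A$ and $\xi=\sigma_{j-1}$. Let $\sigma',\nu'$ denote $\sigma^{(1)},\nu^{(1)}$ in the ladder of level $j$. Then

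$$\begin{aligned}\phi_p&=a\sigma'+g+w\xi+A(\xi+q)+\tfrac12a\eta\nu',\\ \phi_q&=a\sigma'+g+0.9wq+A(\xi+p+2q)-\tfrac12a\eta\nu',\end{aligned}\tag{2}$$

where

$$g=\tfrac34w\,p_{j+1}+R_{j-20}\,\sigma_{j-20}+R\,\sigma_{\mu(j)} .$$

The first and last terms of $g$ are absent if $j=J$, and the middle term is absent if $j\le20$. We have $\eta R\le w/200$, and the thresholds $\tau D_p$ and $\tau D_q$ are at most $w/100$.

Apart from the ladder and the link to the master, each of $p$ and $q$ carries total weight at most $1.76w+4A$. This gives two facts.

- **(P1)** If the master is pure, then $\sigma_j=\sigma_{\mu(j)}$. Indeed, its contribution of $2a$ exceeds all others combined by at least $2w$.
- **(P2)** If $j=J$ or the master is quiet, then $|g|\le0.77w$. If moreover $|\sigma'|=1$, then $\sigma_j=\sigma'$, because the ladder's contribution of $a$ exceeds all others combined by at least $2w$.

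**Step 1: every level $j\ge1$ is pure or quiet.** Use descending induction on $j$. If the master is pure, apply (P1). Otherwise (P2) applies. If level $j$ is not quiet, Lemma 3(i) gives $|\sigma'|=1$, so level $j$ is pure.

**Step 2: every level is pure.** Use ascending induction, starting from $|\sigma_0|=1$. By symmetry, let $\xi=1$, and suppose that level $j$ is quiet. By (P1) and Step 1, (P2) applies. Since $|p+q|<4\eta$, equation (2) gives

$$\phi_p-\phi_q\ge0.1w-4\eta A-a\eta\ge0.09w .$$

Thus $p=1$ or $q=-1$, and in either case $q<-1+4\eta$. Substituting this into (2) gives

$$\phi_p\ge a\sigma'+0.2w,\qquad\phi_q\le a\sigma'-0.1w.\tag{3}$$

There are three cases.

- If $\sigma'\ge2\eta$, then $p=1$ by (3), so $\sigma_j\ge0$. Lemma 3(ii) gives $\sigma'=1$.
- If $\sigma'\le-2\eta$, then $q=-1$ by (3), so $\sigma_j\le0$. Lemma 3(ii) gives $\sigma'=-1$.
- If $|\sigma'|<2\eta$, then $|a\sigma'|\le w/200$, and (3) shows that $\pi_j$ is split. This contradicts Lemma 3(iii).

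Hence $|\sigma'|=1$, and (P2) makes level $j$ pure, a contradiction.

**Step 3: all signs agree.** By (P1), every level $1\le j<J$ agrees with its master, and hence with level $J$. Each ladder agrees with its level by Lemma 3(i). Finally, the hub at level $0$ agrees with $p_1$. ∎

## V. Construction of Sparse $(r,s)$-Robust Graphs

We turn the template into a graph using two known results.

**Lemma 4 (Kyng, Luh and Song [11]).** *Let $\zeta_e$ be finitely many independent real random variables with finite support, and let $y_e\in\mathbb R^n$. There are values $t_e$ in the supports of the $\zeta_e$ such that*

$$\Big\|\sum_e(t_e-\mathbb E\zeta_e)\,y_ey_e^T\Big\|\le4\,\Big\|\sum_e\operatorname{Var}(\zeta_e)\,(y_ey_e^T)^2\Big\|^{1/2}.$$

**Lemma 5 (from [12]).** *For every $\lambda>0$ there is a triangle-free regular graph such that all but one of its adjacency eigenvalues have absolute value at most $\lambda$ times the degree.*

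**Theorem 2.** *There are absolute constants $c>0$ and $C$ with the following property. If $r\ge C$, $(1-c)r\le s\le r$ and $n\ge Cr$, then there is a strictly $(r,s)$-robust graph on $n$ nodes with maximum degree at most $5r$, in which all but at most $Cr\log(n/r)$ nodes have degree exactly $r+s-1$.*

*Proof.* Take $\tau$ and $\Lambda$ from Proposition 1, and put

$$c=\varepsilon=\tau/12,\qquad\delta=\varepsilon\sqrt{\varepsilon/(3\Lambda)},\qquad d=r+s-1 .$$

Then $r-1\le(1+\varepsilon)d/2$ and $s\ge0.45d$. Fix a graph $\Gamma$ from Lemma 5 with $\lambda=\delta/4$, and let $k$ be its number of nodes. We assume throughout that $C$ is large in terms of these constants.

**Step 1: the classes.** Let $n'=k\lfloor n/k\rfloor$ and $N_0=12kr/\delta$. In a template, put $\hat D_i=D_i/2$ for hubs and $\hat D_i=D_i$ otherwise. Choose the largest $J$ whose template satisfies $N_0\sum_i\hat D_i\le n'$, and let $N=n'/\sum_i\hat D_i$. By Proposition 1(d),

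$$N_0\le N\le\tfrac32\Lambda N_0,\qquad J=O(\log(n/r)).$$

Round each $N\hat D_i$ up or down to a multiple $n_i$ of $k$, keeping the sum equal to $n'$. Then $n_i\ge2kd/\delta$ and $|N\hat D_i/n_i-1|\le\delta$. Create a class $V_i$ of $n_i$ nodes for each type. Label its nodes with the nodes of $\Gamma$, using every label equally often.

**Step 2: most of the edges.** For $u\in V_i$ and $v\in V_l$, define

$$\bar P_{uv}=(1-2\delta)\,\frac{dN\,W_{il}}{n_in_l}.$$

The rows indexed by $V_i$ have sum $d_i=(1-2\delta)dND_i/n_i$. If $i$ is not a hub, then $d_i\in[(1-3\delta)d,(1-\delta)d]$. If $i$ is a hub, then $d_i/2$ lies in this interval.

Set $P_{uv}=k\bar P_{uv}/\deg\Gamma$ if the labels of $u$ and $v$ are adjacent in $\Gamma$, and $P_{uv}=0$ otherwise. The matrix $P$ has zero diagonal and the same row sums as $\bar P$. Its entries are at most $2kd/n_l\le1$.

We can write $P=Q\otimes(\mathbf A_\Gamma/\deg\Gamma)$ and $\bar P=Q\otimes(\mathbf 1\mathbf 1^T/k)$. Here $\mathbf A$ denotes an adjacency matrix, and $Q$ is symmetric and nonnegative with row sums at most $2d$. Hence $\|P-\bar P\|\le\delta d/2$.

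Apply Lemma 4 to the pairs $e=\{u,v\}$ with $P_{uv}>0$. Take $y_e=\mathbf 1_{\{u\}}-\mathbf 1_{\{v\}}$, and let $\zeta_e$ be Bernoulli with mean $P_{uv}$. We have $(y_ey_e^T)^2=2y_ey_e^T$, and the Laplacian of $P$ has norm at most $4d$. So there is a simple graph $H$ whose Laplacian is within $4\sqrt{8d}\le12\sqrt d$ of that of $P$.

The diagonal entries show that each degree of $H$ is within $12\sqrt d$ of the corresponding $d_i$. Thus $\|\mathbf A_H-P\|\le24\sqrt d$, and

$$\|\mathbf A_H-\bar P\|\le\delta d.\tag{4}$$

The degrees of $H$ lie in $[d,2d]$ in hub classes and in $[(1-4\delta)d,d]$ elsewhere. Since $\Gamma$ is triangle-free, so is $H$.

**Step 3: exact degrees.** Call two distinct nodes *compatible* if they are currently nonadjacent and have at most $d/4$ common neighbors in $H$. Call a node *deficient* if its current degree is below $d$. A deficient node is incompatible with at most $d+2d^2/(d/4)=9d$ nodes, including itself.

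Join compatible deficient nodes for as long as possible. At most $9d$ deficient nodes remain, and together they lack at most $36\delta d^2$ edges. Fix a set $Y$ of $19d$ nodes. Supply each missing edge by choosing a compatible node of $Y$ that has been chosen fewer than $4\delta d$ times. At most $9d+9d$ nodes are excluded at any time, so this is always possible.

Call the resulting graph $\mathcal G$. Its minimum degree is at least $d$, and each node has gained at most $9\delta d$ edges. By compatibility and the absence of triangles in $H$,

$$\text{nodes adjacent in }\mathcal G\text{ have at most }d/4\text{ common neighbors in }H.\tag{5}$$

Only nodes in $Y$ or in hub classes can have degree other than $d$. By Proposition 1(c), there are $O(r\log(n/r))$ such nodes.

**Step 4: one of two violating sets is sparse in every class.** Suppose that $\mathcal G$ is not strictly $(r,s)$-robust. Then there are disjoint sets $Z,S,S'$ with $|Z|\le s-1$ and $S,S'\ne\emptyset$ such that each node of $S$ has at most $r-1$ neighbors outside $S\cup Z$, and likewise for $S'$.

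Let $\alpha_i=|S\cap V_i|/n_i$. Put $y_i=2\alpha_i-1$ if $\alpha_i>\varepsilon$, and $y_i=-1$ otherwise. Define $y'$ from $S'$ in the same way, so that $y\le-y'$. We claim that

$$y_i>-1\ \Longrightarrow\ \begin{cases}\phi_i(y)\ge-\tau D_i,&\\ \phi_i(y)>0&\text{if }i\text{ is a hub,}\end{cases}\tag{6}$$

and that the same holds for $y'$.

To prove this, let $U=S\cap V_i$. Let $U'$ consist of the nodes outside $S\cup Z$ in the classes $V_l$ with $W_{il}>0$. By Proposition 1(b), $|U'|\le3\Lambda n_i\le3\Lambda|U|/\varepsilon$. The density of $U'$ in each of these classes is at least $1-\alpha_l-\delta\ge(1-y_l)/2-2\varepsilon$. Using (4),

$$r-1\ \ge\ \frac{\mathbf 1_U^T\mathbf A_H\mathbf 1_{U'}}{|U|}\ \ge\ d_i\Big(\frac{1-\phi_i(y)/D_i}{2}-2\varepsilon\Big)-\varepsilon d .$$

Therefore $(1-\phi_i(y)/D_i)/2$ is at most $\frac12+6\varepsilon$, and at most $\frac14+4\varepsilon$ for a hub. This proves (6).

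Now start from $x=y$. Whenever $x_i<1$ and either $\phi_i(x)>\tau D_i$, or $i$ is a hub with $\phi_i(x)\ge0$, raise $x_i$ to $1$. This preserves $x\le-y'$. Indeed, at such a step $\phi_i(y')\le-\phi_i(x)$, so (6) forces $y'_i=-1$.

The final vector $x$ is $\tau$-stable. The stopping rule gives the conditions that require $x_i=1$. Suppose instead that $\phi_i(x)<-\tau D_i$, or that $i$ is a hub with $\phi_i(x)<0$. Fields only increased during the process, so $i$ was never raised and $\phi_i(y)\le\phi_i(x)$. Then (6) gives $x_i=y_i=-1$.

By Proposition 1(a), $x=\pm\mathbf 1$. Since $y\le x\le-y'$, one of $y,y'$ equals $-\mathbf 1$. We may therefore assume that $S$ has density at most $\varepsilon$ in every class.

**Step 5: such a set cannot exist.** Each node of $S$ has at least $d-(r-1)=s$ neighbors in $S\cup Z$. At least $s-9\delta d\ge0.4d$ of them are neighbors in $H$. By (4),

$$0.4d|S|\le\mathbf 1_S^T\mathbf A_H\mathbf 1_{S\cup Z}\le2d(\varepsilon+\delta)|S|+\delta d(|S|+d),$$

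so $|S|\le3\delta d$.

Since $|Z|<s$, the set $S$ contains two nodes that are adjacent in $\mathcal G$. In $H$, each of them has at least $s-12\delta d$ neighbors in $Z$. They therefore have at least $s-24\delta d>d/4$ common neighbors in $H$, contradicting (5). Hence $\mathcal G$ is strictly $(r,s)$-robust.

Finally, add $n-n'<k$ nodes, joining each to $d$ nodes of $Y$. After at most $s-1$ deletions, each surviving new node still has at least $r$ old neighbors. Adding such a node preserves $r$-robustness [2]. The maximum degree is at most $2d+9\delta d+k\le5r$. ∎

Combining Lemma 1 with Theorems 1 and 2 solves Problem 1 in this range, up to a logarithmic term.

**Corollary 1.** *There are absolute constants $c>0$ and $C$ such that, for $r\ge C$, $(1-c)r\le s\le r$ and $n\ge Cr$,*

$$\frac{r+s-1}{2}\,n\ \le\ m(n;r,s)\ \le\ m^*(n;r,s)\ \le\ \frac{r+s-1}{2}\,n+Cr^2\log\frac nr .$$

**Corollary 2.** *For sufficiently large $F$ and $n\ge C(F+1)$, the fewest links with which $n$ agents running W-MSR tolerate $F$ malicious agents is*

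$$\big(F+\tfrac12\big)n+O\big(F^2\log(n/F)\big).$$

*The same formula holds for iterative approximate consensus with $F$ Byzantine agents.*

**Remark 1.** Stiebitz [8] proved that a graph of minimum degree at least $2t+1$ splits into two nonempty parts, each of minimum degree at least $t$. For $s\le r-2$, it follows that no $(r+s-1)$-regular graph is $r$-robust. The additive term in Corollary 1 therefore cannot be dropped in general.

## VI. Comparison with Other Graphs

Table I compares edge counts for $(r,r)$-robustness. For fixed large $r$ and $n\to\infty$, Theorem 2 uses about half as many edges as the standard constructions, and its coefficient of $n$ cannot be improved.

**Table I.** Edge counts for $(r,r)$-robustness, with $r\ge C$ and $n\ge Cr$.

| Construction or bound | Edge count |
|---|---|
| Preferential attachment [2], core network [3] | $(2r-1)(n-r)$ |
| Circulant graphs, using the guarantee of [4] | $(2r-2)n$ |
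| Theorem 2 | $(r-\frac12)n+O(r^2\log(n/r))$ |
| Lower bound, Theorem 1 | $(r-\frac12)n$ |
| Lower bound from minimum degree [1], [2] | $(r-1)n$ |

Without signatures, every deterministic algorithm for approximate Byzantine agreement needs a $(2F+1)$-connected network [13], even if agents know the topology and relay messages. Such a network has at least $(F+\frac12)n$ links. By Corollary 2, for large $F$ the restriction to iterative one-hop updates costs only $O_F(\log n)$ more.

The *core network* of [3] consists of a clique of $2F+1$ nodes, with every other node joined to the whole clique. It is strictly $(F+1,F+1)$-robust for $n\ge3F+1$. Table I shows that it is far from optimal when $F$ and $n/F$ are large. Vaidya, Tseng and Liang conjectured that it is optimal at $n=3F+1$. We prove this by a reduction to [1].

**Proposition 2.** *For every $F\ge1$, $m^*(3F+1;F+1,F+1)=2F(2F+1)$.*

*Proof.* The core network has this many edges, and it misses $\binom F2$ pairs. Let $\mathcal G$ be any strictly $(F+1,F+1)$-robust graph on $3F+1$ nodes. Let $U$ be the set of nodes that have a non-neighbor. The complement of $\mathcal G[U]$ has no isolated node, so by Ore's theorem [15] it has a dominating set $D$ with $|D|\le|U|/2$.

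Suppose $|U|\ge2F$, and choose $S_1\subseteq U\setminus D$ with $|S_1|=F$. Choose a disjoint set $S_2$ of $F+1$ nodes that contains a non-neighbor of each node of $S_1$. After the remaining $F$ nodes are deleted, no node has $F+1$ neighbors in the opposite set. This is a contradiction, so $|U|<2F$.

We can therefore delete $F$ nodes outside $U$. This leaves an $(F+1)$-robust graph on $2F+1$ nodes with the same missing pairs. By [1, Lemma 2], such a graph has at least $3F(F+1)/2$ edges. It thus misses at most $\binom{2F+1}2-3F(F+1)/2=\binom F2$ pairs. ∎

## VII. Conclusion

For large $r$, $s$ close to $r$, and $n\ge Cr$, we determined the minimum edge count of $(r,s)$-robust graphs up to an additive $O(r^2\log(n/r))$. This range includes the exact conditions for tolerating $F$ malicious or $F$ Byzantine agents when $F$ is large. The construction is an existence result, and its constants are too large for simulation or deployment. We leave open the case of small $r$, the range of $s/r$ in which the minimum degree gives the correct leading term, and whether the additive term must grow with $n$.

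## Appendix: Proof of Lemma 2

Write $B=\mathcal N[v]$, $L=L_v$ and $L'=L'_v$, so that $|B|=2r-1$. If $v\in S\subseteq B$ and $|S|\ge r$, then $v\notin X_S$ and $|\mathcal V\setminus S|\ge r$. Robustness therefore gives

$$|X_S|+|X_{\mathcal V\setminus S}|\ge r.\tag{7}$$

When $|S|=r$, the set $X_{\mathcal V\setminus S}$ consists of the common neighbors of $S$. Also, a tight node adjacent to the rest of $S$ is not in $X_S$. This yields the following fact.

**(F)** *Let $v\in S\subseteq B$ and $|S|=r$. If $t$ tight nodes of $S$ are each adjacent to the rest of $S$, then $S$ has at least $t$ common neighbors.*

Since $v$ is such a node, every subset of $B$ that contains $v$ and has at most $r$ nodes has a common neighbor.

For $u\in B$, let $f(u)$ be its number of non-neighbors in $B$. Then $|\mathcal N[u]\triangle B|=2f(u)+e(u)+1$. Since $v$ is poor, only $O(r^{3/4})$ nodes of $B$ have $e(u)>r^{1/4}$. Apart from these nodes,

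$$f(u)\ge r^{1/4}\ \text{ for }u\in B\setminus L,\qquad f(u)\ge r^{3/4}\ \text{ for }u\in B\setminus L'.\tag{8}$$

At most $8r^{7/4}$ edges join $L'$ to $\mathcal V\setminus B$. Consequently,

$$\text{at most }16r^{3/4}\text{ nodes outside }B\text{ have }r/2\text{ or more neighbors in }L'.\tag{9}$$

Steps 1 and 4 below adapt the arguments of [1, Lemmas 1 and 2], which grow a clique and then attach nodes with $r$ neighbors each.

**Step 1: some clique $K\ni v$ has $|K|=r+1$ and $|K\setminus L|=o(r)$.** Let $K_0$ be a maximal clique of $\mathcal G[L]$ containing $v$. Sample the nodes of $B$ independently with probability $r^{-1/8}$. Then add every node of $B\setminus L$ that has no non-neighbor in the sample. By (8), the resulting set $T$ has expected size $o(r)$, and we fix an outcome with $|T|=o(r)$.

The set $K_0\cup T$ has no common neighbor. Such a node would lie in $B$, but the maximality of $K_0$ excludes $L$, and the choice of $T$ excludes $B\setminus L$. By (F), $|K_0\cup T|>r$, so $|K_0|\ge r-o(r)$. Truncate $K_0$, or extend it using (F), to obtain $K$.

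**Step 2: $|L'\triangle K|=o(r)$.** Suppose $|L'|\ge r+17r^{3/4}$, and take $S=L'$. Each node of $S$ has at most $|B\setminus S|+4r^{3/4}<r$ neighbors outside $S$, so $X_S=\emptyset$. By (9), $|X_{\mathcal V\setminus S}|\le|B\setminus S|+16r^{3/4}<r$. This contradicts (7). The claim now follows from Step 1, since $L\subseteq L'$.

**Step 3: $L'$ contains $o(r)$ tight nodes.** Take a new sample $T\subseteq B$, this time with probability $r^{-1/2}$. Each of the following has expectation $O(r^{3/4})$:

- the size of $T$;
- the number of nodes of $L$ with a non-neighbor in $T$;
- the number of nodes of $B\setminus L'$ with no non-neighbor in $T$, by (8).

Fix $T$ so that all three are $o(r)$. Choose a set $S$ of $r$ nodes with $T\cup\{v\}\subseteq S\subseteq T\cup K$. By Step 2, $|L'\setminus S|=o(r)$, so $S$ has $o(r)$ common neighbors.

All but $o(r)$ nodes of $L'$ lie in $S\cap K\cap L$ and have no non-neighbor in $T$. Each of these nodes is adjacent to the rest of $S$. By (F), only $o(r)$ of them are tight.

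**Step 4: at least $r/5$ heavy nodes support $v$.** Start with $S=K$. While $|S|<5r/4$ and some node of $B\setminus S$ has at least $r$ neighbors in $S$, add that node to $S$.

When the process stops, at most $3r/4$ nodes of $B$ belong to $X_{\mathcal V\setminus S}$. Moreover, $|S\setminus L|\le r/4+o(r)\le r/2$. By (9), only $o(r)$ nodes outside $B$ belong to $X_{\mathcal V\setminus S}$. Thus (7) gives $|X_S|\ge r/4-o(r)\ge r/5$.

Every node of $S$ has at least $r$ neighbors in $S$, and hence at least $r/2$ in $L$. The nodes of $X_S$ also have at least $r$ neighbors outside $S$. They are therefore heavy, and they support $v$. ∎
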